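# Exact approximation thresholds for multiobjective robust (relative) regret in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with a fixed number $m$ of uncertain objectives, where each decision is judged by its worst-case regret against the ideal point. We determine how well this problem can be approximated in polynomial time when the dimension of the uncertainty is part of the input. For ellipsoidal or interval uncertainty, the optimal factor is $2$ for the whole non-dominated set, but $3-1/m$ for a single Chebyshev scalarization. For polytopes of Minkowski asymmetry at most $\sigma$, the factors are $1+\sigma$ and $2+\sigma-1/m$. For relative regret under ellipsoidal uncertainty, the optimal guarantee for the non-dominated set turns a regret $s<1$ into $2s/(1-s)$, and no finite guarantee exists for $s\ge1$. We also obtain the exact curve for the scalarized problem. Under interval uncertainty, relative regret admits no finite guarantee at any positive level. All guarantees hold up to an arbitrarily small tolerance. All lower bounds concern deterministic algorithms and assume NP ≠ RP.

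**Keywords:** Multiobjective optimization; Robust regret; Relative regret; Chebyshev scalarization; Hardness of approximation

## 1. Introduction

### 1.1. Motivation

Regret compares a decision with the best one in hindsight, see Kouvelis and Yu (1997). Groetzner and Werner (2022) carried this criterion over to several objectives by using the ideal point of each scenario as the benchmark. For convex uncertainty in dimension $d$, they approximate the uncertainty set by a polytope with $O(\varepsilon^{-(d-1)/2})$ vertices. This is efficient for fixed $d$, but often $d$ is as large as the number of cost coefficients. They leave open how general convex uncertainty is best handled, and they suggest studying the non-dominated set as an alternative benchmark.

For one objective, the midpoint scenario gives a 2-approximation under interval uncertainty (Kasperski and Zieliński, 2006; Conde, 2010), and Conde (2012) extends this to symmetry points of other sets. Evaluating the regret of a given solution of a linear program is NP-hard (Averbakh and Lebedev, 2005). Hardness of *finding* a good solution is more recent: Kasperski and Zieliński (2026) exclude factors below $1.028$ under the Unique Games Conjecture. Ellipsoidal uncertainty is treated by Takeda, Taguchi, and Tanaka (2010) and Chassein and Goerigk (2017), and relative regret in interval linear programming by Mausser and Laguna (1999). Becker, Halffmann, and Schöbel (2026) give exact reductions of uncertainty sets. For several objectives, we know of no earlier matching upper and lower bounds.

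This paper supplies such bounds for linear programs, assuming NP ≠ RP. The main findings are the following.

- **Selecting a compromise is harder than approximating the whole front.** For boxes and ellipsoids, a polynomial-time computable list contains a 2-approximation for every Chebyshev weight vector. Yet for a single output the optimal factor is exactly $3-1/m$.
- **Relative regret has a sharp transition at 100%.** Under ellipsoidal uncertainty, one suitably chosen scenario per objective gives the optimal guarantee $2s/(1-s)$ for the front. For $s\ge1$, and for intervals at any $s>0$, no finite guarantee is possible.
- **The benchmark matters.** If regret is the margin by which the hindsight front dominates a decision, then no constant-factor approximate decision can be found, already for two objectives.

### 1.2. Problem formulation

#### 1.2.1. Uncertain multiobjective optimization problems

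Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^d$ be nonempty, compact and convex. Let
$$f_i(x,u)=c_i(x)+u^\top b_i(x),\qquad i=1,\dots,m,$$
be continuous, and convex in $x$ for each $u\in U$. With the ideal point $f_i^*(u)=\min_{x\in X}f_i(x,u)$, the robust regret and the robust relative regret are
$$R_i(x)=\max_{u\in U}\bigl(f_i(x,u)-f_i^*(u)\bigr),\qquad S_i(x)=\max_{u\in U}\frac{f_i(x,u)}{f_i^*(u)}-1 .$$
Whenever $S$ is considered, we assume $f_i>0$ on $X\times U$. Both $R_i$ and $S_i$ are convex. The letter $Q$ stands for either $R$ or $S$.

#### 1.2.2. Uncertainty sets and linear instances

For $\sigma\ge1$, we call $U$ *$\sigma$-symmetric* about $\bar u\in U$ if
$$\bar u-(u-\bar u)/\sigma\in U\qquad\text{for all }u\in U.$$
The least possible $\sigma$ is the Minkowski asymmetry of $U$. It equals $1$ for boxes and ellipsoids and never exceeds $d$. An ellipsoid is given as an affine image of the unit ball, so in this case we take $U$ to be the unit ball.

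In a *linear instance*, $X$ is a rational polytope given by inequalities, and $c_i,b_i$ are rational affine maps. The set $U$ is the unit ball, or a rational polytope given by inequalities together with $\bar u$. An algorithm with tolerance $\varepsilon\in(0,1]$ is *polynomial* if it is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.

Section 2 states the results. Section 3 bounds the regret of one decision in terms of another, and Section 4 derives the algorithms from this bound. Section 5 proves the lower bounds. Sections 6 to 8 contain a comparison with earlier work, an example and an outlook.

## 2. Approximation thresholds for multiobjective robust (relative) regret

### 2.1. The non-dominated set and its Chebyshev scalarization

**Definition 2.1.** Let $\Phi:[0,\infty)\to[0,\infty]$ be nondecreasing.

(i) An algorithm has *front guarantee* $\Phi$ if it returns a finite set $A\subset X$ such that for every $z\in X$ some $x\in A$ satisfies
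$$Q_i(x)\le\Phi\bigl((1+\varepsilon)Q_i(z)+\varepsilon\bigr)\qquad\text{for all }i.$$

(ii) An algorithm has *Chebyshev guarantee* $\Phi$ if, given weights $w_1,\dots,w_m>0$, it returns one $x\in X$ with
$$Q_i(x)\le\Phi(t^*/w_i+\varepsilon)\quad\text{for all }i,\qquad\text{where }t^*=\min_{z\in X}\max_i w_iQ_i(z).$$

A linear $\Phi$ is an approximation factor in the usual sense, up to the tolerance. The value $t^*$ is not known to the algorithm. Throughout, we put $\theta=1-1/m$.

**Theorem 2.2** (Exact thresholds). *Fix $m\ge1$ and a rational $\sigma\ge1$, and let $\Phi$ be an entry of Table 1. For the corresponding linear instances:*

*(a) a polynomial algorithm has guarantee $\Phi$;*

*(b) unless NP = RP, no polynomial algorithm has a guarantee $\Psi$ with $\Psi(s)<\Phi(s)$ for some $s>0$. For the Chebyshev problem this holds already with unit weights.*

**Table 1.** Optimal guarantees $\Phi(s)$. In row 3, both entries are $\infty$ for $s\ge1$.

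| Row | Regret | Uncertainty | Front | Chebyshev |
|---|---|---|---|---|
| 1 | $R$ | ellipsoids; likewise boxes | $2s$ | $(3-1/m)\,s$ |
| 2 | $R$ | $\sigma$-symmetric polytopes | $(1+\sigma)s$ | $(2+\sigma-1/m)\,s$ |
| 3 | $S$ | ellipsoids | $\dfrac{2s}{1-s}$ | $\dfrac{(1+s)(1+\theta s)}{1-s}-1$ |
| 4 | $S$ | boxes | $\infty$ | $\infty$ |

### 2.2. An alternative benchmark

One way to use the non-dominated set of each scenario as the benchmark is to put
$$R^{\rm set}(x)=\max_{u\in U}\ \max_{y\in X}\ \min_i\ \bigl(f_i(x,u)-f_i(y,u)\bigr).$$
This is the largest amount by which all objectives could have been improved simultaneously. For $m=1$ it coincides with $R$.

**Theorem 2.3** (The non-dominated set as benchmark). *Consider linear instances with $m=2$, either with ellipsoids or with boxes. Unless NP = RP, there is no constant $C$ for which a polynomial algorithm returns $x\in X$ with $R^{\rm set}(x)\le C\min_XR^{\rm set}+\varepsilon$.*

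## 3. Problem properties

In Sections 3 and 4, either $Q=R$ and $U$ is $\sigma$-symmetric about $\bar u$, or $Q=S$, $U$ is the unit ball and $\sigma=1$. In this section we fix one objective and drop its index.

### 3.1. Exploiting structure in the uncertainty

To each $y\in X$ we attach a comparison function $\delta$ and a scenario $u_y$:
$$\begin{aligned}
Q=R:&\quad\delta(x,u)=f(x,u)-f(y,u),&&u_y=\bar u,\\
Q=S:&\quad\delta(x,u)=f(x,u)/f(y,u)-1,&&u_y=-b(y)/c(y).
\end{aligned}$$
In the second case, positivity of $f$ means $\|b(y)\|_2<c(y)$, so $u_y$ lies in the interior of $U$.

**Lemma 3.1** (Reflection). *For every $u\in U$ there is $u'\in U$ such that*
$$\delta(x,u)+\sigma\,\delta(x,u')=(1+\sigma)\,\delta(x,u_y)\qquad\text{for all }x\in X.\tag{1}$$

**Proof.** For $Q=R$, take $u'=\bar u-(u-\bar u)/\sigma$.

For $Q=S$, use the Lorentz form $[P,P']=P_0P_0'-\sum_{k=1}^dP_kP'_k$ on $\mathbb R^{1+d}$. Put
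$$P=\frac{(1,u)}{f(y,u)},\qquad \bar P=\frac{(1,u_y)}{f(y,u_y)},\qquad P'=2\bar P-P.$$
Since $f(y,u)=c(y)\,[(1,u),(1,u_y)]$, we have $[P,\bar P]=[\bar P,\bar P]>0$. Consequently
$$[P',P']=[P,P]\ge0\qquad\text{and}\qquad[P',\bar P]=[\bar P,\bar P]>0.$$
These relations force $P'_0>0$ and $P'=P_0'\,(1,u')$ with $u'\in U$. The second one also gives $P'_0=1/f(y,u')$. Applying the linear functional $(c(x),b(x))$ to $P+P'=2\bar P$ yields (1). □

Fix $\eta\in(0,1)$. We call $y$ an *anchor* if $\delta(x,u_y)\ge-\eta$ for all $x\in X$. For $Q=R$, any $\eta$-optimal solution of scenario $\bar u$ is an anchor. For $Q=S$, the scenario depends on $y$, and we need an iteration.

**Lemma 3.2** (Anchors for relative regret). *If $0<f_{\min}\le f\le f_{\max}$, an anchor for $S$ can be found by approximately solving at most $1+(2/\eta)\ln(f_{\max}/f_{\min})$ single-scenario problems.*

**Proof.** Given $y$, compute a minimizer $y'$ of $f(\cdot,u_y)$ up to the error $\frac\eta2f(y,u_y)$. If $f(y',u_y)>(1-\frac\eta2)f(y,u_y)$, then $y$ is an anchor. Otherwise replace $y$ by $y'$ and repeat.

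Let $\psi(y)=(c(y)^2-\|b(y)\|_2^2)^{1/2}$. This is the geometric mean of the extreme values of $f(y,\cdot)$, so $\psi\in[f_{\min},f_{\max}]$. By the reverse Cauchy–Schwarz inequality for the Lorentz form,
$$\frac{f(y',u_y)}{f(y,u_y)}=\frac{c(y)c(y')-b(y)^\top b(y')}{\psi(y)^2}\ge\frac{\psi(y')}{\psi(y)} .$$
Hence every replacement multiplies $\psi$ by at most $1-\eta/2$. □

### 3.2. Comparing two decisions

Given an anchor, define
$$a(x)=\delta(x,u_y)+\eta,\qquad g(x)=\max\Bigl\{0,\max_{u\in U}\delta(x,u)\Bigr\},\qquad h(x)=\min\{(1+\sigma)a(x),\,g(x)\}.$$
The functions $a$ and $g$ are convex and do not involve the ideal point. They satisfy
$$0\le a\le Q+\eta,\qquad0\le g\le Q.\tag{2}$$

**Proposition 3.3** (Comparison inequalities). *Let $x,z\in X$ and $Q(z)\le s$. If $Q=R$, then*
$$R(x)\le(1+\sigma)(s+\eta)+h(x)-(1+\sigma)a(z).$$
*If $Q=S$ and $s+2\eta<1$, then*
$$1+S(x)\le\frac{(1+s)(1+h(x))}{1-s-2\eta+2a(z)} .$$

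**Proof.** Fix $u\in U$ and take $u'$ from Lemma 3.1. In scenario $u'$ we compare $z$ with both $y$ and $x$.

For $Q=R$, this gives $\delta(z,u')\le s+\min\{0,\delta(x,u')\}$. Using (1), first for $z$ and then for $x$, we get
$$\begin{aligned}
f(x,u)-f(z,u)&=\delta(x,u)+\sigma\delta(z,u')-(1+\sigma)(a(z)-\eta)\\
&\le\sigma s+\min\{\delta(x,u),\,(1+\sigma)\delta(x,u_y)\}-(1+\sigma)(a(z)-\eta).
\end{aligned}$$
The minimum is at most $h(x)$. Adding $f(z,u)-f^*(u)\le s$ proves the first claim.

For $Q=S$, put $\xi=\max\{0,-\delta(x,u')\}$. The comparison gives $1+\delta(z,u')\le(1+s)(1-\xi)$. Let $E=1-s-2\eta+2a(z)$. By (2), $0<E\le1+s$, so (1) implies
$$1+\delta(z,u)\ge E+(1+s)\xi\ge E(1+\xi).$$
By (1) we also have $\delta(x,u)\le2a(x)+\xi$, and $\delta(x,u)\le g(x)$ holds by definition. Hence
$$1+\delta(x,u)\le(1+h(x))(1+\xi).$$
Dividing the two estimates gives $f(x,u)/f(z,u)\le(1+h(x))/E$. It remains to multiply by $f(z,u)/f^*(u)\le1+s$. □

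### 3.3. Exploiting convexity in $x$

**Corollary 3.4** (Convex combinations). *Let $Q(z)\le s$ and $\vartheta\ge0$. Let $\hat x=\sum_jp_jx_j$ be a convex combination of points of $X$ with $\sum_jp_jh(x_j)\le(1+\sigma)a(z)+\vartheta$. Then, respectively,*
$$R(\hat x)\le(1+\sigma)(s+\eta)+\vartheta,\qquad 1+S(\hat x)\le\frac{(1+s)(1+\vartheta)}{1-s-2\eta}\quad(\text{if }s+2\eta<1).$$

**Proof.** Average Proposition 3.3 over the $x_j$ and use the convexity of $Q$. For $S$, note that adding $2a(z)\ge0$ to the numerator and the denominator of $(1+\vartheta)/(1-s-2\eta)\ge1$ cannot increase this fraction. □

The number of objectives enters through the next lemma.

**Lemma 3.5** (Mixing). *For any $\gamma_1,\dots,\gamma_m\ge0$ there is a probability vector $p$ with*
$$\sum_{j\ne i}p_j\gamma_j\le\theta\gamma_i\qquad\text{for all }i.\tag{3}$$

**Proof.** The case $m=1$ is trivial. If some $\gamma_k=0$, take $p_k=1$. Otherwise put $p_i=\max\{0,W/\gamma_i-\theta\}$, where $W>0$ is chosen so that $\sum_ip_i=1$. Since $t\mapsto t/(t+\theta)$ is concave,
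$$\sum_jp_j\gamma_j=W\sum_j\frac{p_j}{p_j+\theta}\le\frac{W}{1/m+\theta}=W .$$
Subtracting $p_i\gamma_i\ge W-\theta\gamma_i$ gives (3). □

## 4. Numerical tractability

Put $\eta=\varepsilon/10$ and compute one anchor for each objective, with associated functions $a_i,g_i,h_i$. The next two theorems hold for all convex instances covered by Section 3. Here $\Phi$ is taken from row 2 of Table 1 if $Q=R$, and from row 3 if $Q=S$. We use the elementary inequality
$$\frac{1+e}{1-r}\le\frac1{1-r-e}\qquad(r,e\ge0,\ r+e<1).\tag{4}$$

### 4.1. Approximating the non-dominated set

**Theorem 4.1** (Front approximation). *Let $\bar a\ge1$ bound all $a_i$ on $X$. Given the anchors, the front guarantee $\Phi$ is attained by solving $O\bigl((\eta^{-1}\ln(\bar a/\eta))^m\bigr)$ convex problems over $X$ to accuracy $\eta$.*

**Proof.** We apply the grid of Papadimitriou and Yannakakis (2000) to $(a_1,\dots,a_m)$. Take the levels $\eta(1+\eta)^k$, $k\ge0$, up to the first one exceeding $\bar a$. For every vector $\ell$ of $m$ levels, put an $\eta$-optimal minimizer of $\max_i(a_i(x)-\ell_i)$ into $A$.

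Given $z\in X$, round each $a_i(z)$ up to a level. The corresponding $x\in A$ satisfies $a_i(x)\le(1+\eta)a_i(z)+2\eta$ for all $i$. Put $s=Q_i(z)$. By (2), Corollary 3.4 applies to $x$ with $\vartheta=(1+\sigma)\eta(s+3)$. Thus
$$R_i(x)\le(1+\sigma)\bigl((1+\eta)s+4\eta\bigr).$$
For $Q=S$ we may assume $s+\varepsilon<1$. Then $\vartheta\le8\eta$, and (4) gives $1+S_i(x)\le(1+s)/(1-s-\varepsilon)$. □

### 4.2. Approximating a Chebyshev scalarization

Let $G=\max_jw_jg_j$, and proceed as follows.

1. For each $i$, compute an $\eta$-optimal minimizer $x_i\in X$ of the convex function $(1+\sigma)a_i+\theta G/w_i$.
2. Compute numbers $\gamma_i$ with $G(x_i)\le\gamma_i\le G(x_i)+\eta w_i$.
3. Find a probability vector $p$ solving the linear system (3), and return $\hat x=\sum_jp_jx_j$.

**Theorem 4.2** (Chebyshev approximation). *This algorithm has the Chebyshev guarantee $\Phi$.*

**Proof.** Let $z$ attain $t^*$. By (2), $G(z)\le t^*$. Fix $i$ and put $s=t^*/w_i\ge Q_i(z)$. We bound $h_i(x_i)$ by $(1+\sigma)a_i(x_i)$, and for $j\ne i$ we bound $h_i(x_j)$ by $g_i(x_j)\le\gamma_j/w_i$. Then (3) and steps 1 and 2 give
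$$\sum_jp_jh_i(x_j)\le(1+\sigma)a_i(x_i)+\frac{\theta\gamma_i}{w_i}\le(1+\sigma)a_i(z)+\theta s+2\eta .$$
Apply Corollary 3.4 with $\vartheta=\theta s+2\eta$. For $Q=R$, it yields
$$R_i(\hat x)\le(1+\sigma+\theta)(s+2\eta).$$
For $Q=S$ and $s+\varepsilon<1$, we use $1+\vartheta\le(1+\theta s)(1+2\eta)$ and (4) to obtain
$$1+S_i(\hat x)\le\frac{(1+s)(1+\theta s)}{1-s-4\eta}.\qquad\square$$

### 4.3. Linear instances

**Proof of Theorem 2.2(a).** Row 4 is vacuous, so it suffices to bound the running time of the two algorithms.

Anchors are obtained from linear programs and can be taken to be vertices of $X$. For $Q=S$, the concave function $c_i-\|b_i\|_2$ attains its positive minimum at a vertex. There $c_i^2-\|b_i\|_2^2$ is a positive rational of polynomial size. Hence $\ln(f_{\max}/f_{\min})$ is polynomially bounded, and so is $\ln\bar a$.

The problems in Theorem 4.1 are linear programs. Each $g_i$ is convex on $\mathbb R^n$, has a Lipschitz constant of polynomial encoding length, and can be evaluated to any precision in polynomial time. For $Q=R$, evaluation amounts to a linear program or a norm. For $Q=S$, use bisection on $t\ge0$ in the condition
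$$\|b_i(x)-(1+t)b_i(y_i)\|_2\le(1+t)c_i(y_i)-c_i(x),$$
where $y_i$ is the anchor. Step 1 can therefore be carried out by the ellipsoid method in the affine hull of $X$ (Grötschel, Lovász, and Schrijver, 1988). □

## 5. Numerical intractability

We first construct polytopes that hide one direction unless a satisfying assignment can be found. We then attach one such polytope to each objective.

### 5.1. Tools from complexity theory

Paradise (2021) proves that every NP relation has a smooth and strong canonical PCP with logarithmic randomness and a constant number of queries. Applied to satisfiability, with one constraint per random string, this gives the following statement.

**Theorem 5.1** (Smooth and strong PCPs, Paradise, 2021). *There are constants $q\in\mathbb N$ and $\gamma>0$, and a polynomial-time map from Boolean formulas $\varphi$ to lists of constraints on $N$ Boolean variables, with these properties:*

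*(i) Each constraint involves at most $q$ variables. Each variable occurs in at most a fraction $q/N$ of the constraints.*

*(ii) If $\varphi$ is unsatisfiable, every $\pi\in\{0,1\}^N$ violates at least a fraction $\gamma$ of the constraints.*

*(iii) If $\varphi$ has exactly one satisfying assignment, some $\pi^*$ satisfies all constraints, and every $\pi$ violates at least a fraction $\gamma\|\pi-\pi^*\|_1/N$ of them.*

We also use the theorem of Valiant and Vazirani (1986): if a polynomial-time algorithm accepts all uniquely satisfiable formulas and rejects all unsatisfiable ones, then NP = RP.

Call a tuple $(\varphi_1,\dots,\varphi_m)$ *$j$-unique* if $\varphi_j$ has exactly one satisfying assignment and the other formulas have none. The next lemma is a pruning argument in the style of Selman (1979).

**Lemma 5.2** (Discarding one formula is hard). *Suppose a polynomial-time procedure, given $m$ formulas, either correctly reports that at least one of them is satisfiable, or names an index. Suppose it never names $j$ on a $j$-unique tuple. Then NP = RP.*

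**Proof.** Let $\varphi$ have at most one satisfying assignment, and start with the list $(\varphi)$. For each variable in turn, do the following. While the list has at least $m$ members, run the procedure on $m$ of them. Accept if it reports satisfiability, and otherwise delete the named member. Then replace each member by its two restrictions with the current variable fixed.

At the end, accept if and only if some member evaluates to true. The list never has more than $2m$ members. At most one member is satisfiable, and it is never deleted. Hence we accept exactly when $\varphi$ is satisfiable, and the Valiant–Vazirani theorem applies. □

### 5.2. Polytopes with a hidden direction

For a finite set $\Omega$, we equip $\mathbb R^\Omega$ with the inner product $\langle u,\zeta\rangle=|\Omega|^{-1}\sum_\omega u(\omega)\zeta(\omega)$ and its norm $\|\cdot\|$.

**Proposition 5.3** (Hidden direction). *Fix rationals $\rho\in(0,1)$ and $\eta>0$. From a formula $\varphi$ one can construct in polynomial time a set $\Omega$, partitioned into blocks whose common size depends only on $\rho$ and $\eta$, and a polytope $Z\subset\mathbb R^\Omega$. The polytope is a linear image of a polytope given by inequalities, and the following hold.*

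*(a) $0\in Z$. Every $\zeta\in Z$ has values in $[-\rho,1-\rho]$ and mean zero on each block.*

*(b) If $\varphi$ is unsatisfiable, then $\|\zeta\|\le\eta$ for all $\zeta\in Z$.*

*(c) If $\varphi$ is uniquely satisfiable, there is a set $D\subset\Omega$, containing exactly a fraction $\rho$ of each block, such that $v=\mathbf 1_D-\rho\in Z$. Moreover, every $\zeta\in Z$ has the form*
$$\zeta=\tau v+e,\qquad\|e\|\le\eta,$$
*where $\tau:\Omega\to[0,1]$ is constant on each block.*

**Proof.** Apply Theorem 5.1 and put $\kappa=\gamma/(\gamma+q)$. Choose an integer $M$, and then an integer $L$, such that $H=\sum_{k=1}^L1/k$ satisfies
$$\frac MH+(1+\kappa)^{-M}\le\eta^2\qquad\text{and}\qquad\frac1{\kappa H}\le\eta^2 .$$

*Step 1: the relaxation.* We use a relaxation of the type of Sherali and Adams (1990). Let $\mathcal M$ consist of all families $\mu=(\mu_J)$, indexed by the sets $J\subseteq[N]$ with $|J|\le L+q$, such that:

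- $\mu_J$ is a nonnegative measure on $\{0,1\}^J$ of mass at most $1$;
- $\mu_{J'}$ is the marginal of $\mu_J$ whenever $J'\subseteq J$;
- $\mu_J$ vanishes on assignments that violate a constraint whose variables all lie in $J$.

This polytope has polynomial size and contains $0$. For $k\le L$, $I\in[N]^k$ and $\alpha\in\{0,1\}^k$, let $\mu(I,\alpha)$ be the mass of the event that variable $I_l$ has value $\alpha_l$ for all $l$. Averages $\mathbb E_I$ and $\mathbb E_j$ below are uniform.

*Step 2: conditional marginals.* Let $k<L$ and $\mu(I,\alpha)>0$. Let $y_j$ be the conditional probability, given this event, that variable $j$ equals $1$. Put $V=\mathbb E_j\,2y_j(1-y_j)$, and round $y$ to a nearest $\pi\in\{0,1\}^N$.

Suppose $\pi$ violates a constraint. With conditional probability one, some variable of that constraint then differs from $\pi$. Hence the sum of $\min\{y_j,1-y_j\}$ over its variables is at least $1$. Since $\min\{y_j,1-y_j\}\le2y_j(1-y_j)$, property (i) shows that $\pi$ violates at most a fraction $qV$ of the constraints.

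If $\varphi$ is unsatisfiable, (ii) gives $V\ge\gamma/q\ge\kappa$. If $\varphi$ is uniquely satisfiable, put $d_j=|y_j-\pi_j^*|$. Then (iii) gives $\mathbb E_jd_j\le V+qV/\gamma$, that is,
$$V\ge\kappa\,\mathbb E_jd_j.\tag{5}$$

*Step 3: unsatisfiable formulas.* Append a uniformly random index to $I$ and sum over its two values. This multiplies $\mu(I,\alpha)^2$ on average by $\mathbb E_j[y_j^2+(1-y_j)^2]=1-V\le1-\kappa$. Therefore
$$\frac1H\sum_{k=1}^L\frac1k\,\mathbb E_{I\in[N]^k}\sum_\alpha\mu(I,\alpha)^2\le\frac1H\sum_{k\ge1}(1-\kappa)^k\le\eta^2.\tag{6}$$

*Step 4: uniquely satisfiable formulas.* Call position $l$ of $(I,\alpha)$ *wrong* if $\alpha_l\ne\pi^*_{I_l}$, and let $\nu(I,\alpha)$ count the wrong positions. We treat many and few wrong positions separately.

By (5),
$$\mathbb E_j\bigl[(1-d_j)^2+(1+\kappa)d_j^2\bigr]=1-V+\kappa\,\mathbb E_jd_j^2\le1 .$$
Induction on $k$ therefore gives
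$$\mathbb E_{I\in[N]^k}\sum_\alpha\mu(I,\alpha)^2(1+\kappa)^{\nu(I,\alpha)}\le1\qquad(k\le L).\tag{7}$$

Next, give each $(I,\alpha)\in[N]^L\times\{0,1\}^L$ the weight $N^{-L}\mu(I,\alpha)$. The resulting measure $\mathsf P$ has mass at most $1$ and is invariant under permutations of the positions. Let $\nu_k$ count the wrong positions among the first $k$. Fix $r\ge1$. By symmetry, the event that position $k$ is the $r$-th wrong position has measure $(r/k)\,\mathsf P(\nu_k=r)$. These events are disjoint for different $k$, so
$$\sum_{k=1}^L\frac1k\,\mathsf P(\nu_k=r)\le1.\tag{8}$$

We use (8) and $\mu^2\le\mu$ for the terms with $1\le\nu\le M$, and (7) for those with $\nu>M$. This yields
$$\frac1H\sum_{k=1}^L\frac1k\,\mathbb E_{I\in[N]^k}\sum_{\alpha\ne\pi_I^*}\mu(I,\alpha)^2\le\frac MH+(1+\kappa)^{-M}\le\eta^2.\tag{9}$$

*Step 5: the embedding.* For $1\le k\le L$ and $I\in[N]^k$, create $L!\,N^{L-k}/k$ blocks of type $I$. Averaging over all blocks then gives exactly the weights in (6) and (9).

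Write $\rho=\rho_1/\rho_2$ with integers $\rho_1,\rho_2$, and let $\Sigma$ be the set of binary strings of length at most $L$. Each block is a copy of $[\rho_2]^\Sigma$. Let $\chi_\alpha$ indicate that the coordinate $\alpha$ is at most $\rho_1$. Under the uniform distribution on a block, the $\chi_\alpha$ are independent with mean $\rho$.

Let $Z$ be the image of $\mathcal M$ under the linear map which, on a block of type $I$, is
$$\zeta=\sum_\alpha\mu(I,\alpha)(\chi_\alpha-\rho).$$
Part (a) follows from $\sum_\alpha\mu(I,\alpha)\le1$. The mean of $\zeta^2$ on the block is $\rho(1-\rho)\sum_\alpha\mu(I,\alpha)^2$, so (6) gives (b).

For (c), the point masses at $\pi^*$ form an element of $\mathcal M$ whose image is $v=\chi_{\pi_I^*}-\rho$. For general $\mu$, put $\tau=\mu(I,\pi_I^*)$ and let $e$ collect the remaining terms. Then (9) gives $\|e\|\le\eta$. □

### 5.3. The hard instances

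Given $\varphi_1,\dots,\varphi_m$, construct $Z_1,\dots,Z_m$ by Proposition 5.3. Repeating all blocks of one construction equally often preserves its properties. We may thus assume that all $Z_i$ share the same $\Omega$ and the same blocks, and that $|\Omega|$ is a perfect square. The ball $\{\|u\|\le1\}$ is then an integer multiple of the Euclidean unit ball.

Let $\Delta_m$ be the probability simplex, and put
$$X=\Delta_m\times Z_1\times\dots\times Z_m,\qquad x=(\lambda,\zeta_1,\dots,\zeta_m).$$
The variables $\mu$ are kept as auxiliary variables, so that $X$ is given by inequalities. Fix a rational $s>0$.

**Rows 1 and 2.** Put $\rho=1/(1+\sigma)$ and $\beta=(1+\sigma)^2/\sigma$, and let
$$f_i(x,u)=s\bigl(1-\lambda_i-\beta\langle u,\zeta_i\rangle\bigr),\qquad\Gamma(t)=s(2+\sigma-t).$$
In row 1, $\sigma=1$ and $U$ is either $\{\|u\|\le1\}$ or $[-1,1]^\Omega$. In row 2, $U$ consists of all $u\in[-1,\sigma]^\Omega$ with mean zero on each block. This set is $\sigma$-symmetric about $0$.

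**Row 3.** Here $s<1$. Put $\rho=1/2$ and $U=\{\|u\|\le1\}$, and let
$$f_i(x,u)=1+s(1-\lambda_i)-\frac{4s}{1+s}\langle u,\zeta_i\rangle,\qquad\Gamma(t)=\frac{(1+s)(1+s(1-t))}{1-s}-1 .$$
Since $\|\zeta_i\|\le1/2$, we have $f_i\ge(1-s)/(1+s)>0$.

**Row 4.** Fix an integer $K\ge2$. Put $\rho=s/(1+s)$ and $U=[1,K]^\Omega$, and let
$$f_i(x,u)=\langle u,\,1-\rho-\zeta_i\rangle,\qquad\Gamma(t)=K\rho-1 .$$
The function $1-\rho-\zeta_i$ is nonnegative with mean $1-\rho$, so $f_i\ge1-\rho>0$.

These are valid linear instances for arbitrary formulas. In each case $\Gamma$ is nonincreasing. In rows 1 to 3, $\Gamma(1)$ and $\Gamma(1/m)$ are the two entries of Table 1 at $s$. The constants in $O(\eta)$ below depend only on $s$, $\sigma$ and $K$.

**Lemma 5.4** (Gap). *Let the formulas be $j$-unique. Then:*

*(a) some $z\in X$ has $Q_i(z)\le s+O(\eta)$ for all $i$;*

*(b) every $x\in X$ with $\|\zeta_j\|\le\eta$ has $Q_j(x)\ge\Gamma(\lambda_j)-O(\eta)$.*

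**Proof.** Let $v=\mathbf 1_D-\rho$ be the hidden direction of $Z_j$. For $t\in[0,1]$, let $z_t\in X$ have $\lambda_j=1$, $\zeta_j=tv$ and $\zeta_i=0$ for $i\ne j$.

For $i\ne j$, all elements of $Z_i$ have norm at most $\eta$. Hence $Q_i(z_t)\le s+O(\eta)$ in every row, and only objective $j$ needs attention. For an arbitrary $x\in X$, write $\zeta_j=\tau v+e$ as in Proposition 5.3(c).

*Rows 1 and 2.* Take $z=z_t$ with $t=\sigma/(1+\sigma)$. Since $\|u\|\le\sigma$,
$$f_j(z,u)-f_j(x,u)\le s\beta\langle u,(\tau-t)v\rangle+O(\eta).$$
In row 1, we have $\beta=4$ and $|(\tau-t)v|\le1/4$ pointwise. In row 2, the block mean of $uv$ equals that of $u\mathbf 1_D$ and so lies in $[-\rho,\sigma\rho]$. The block mean of $\beta uv$ therefore lies in $[-\frac{1+\sigma}\sigma,1+\sigma]$, while $\tau-t$ lies in $[-\frac\sigma{1+\sigma},\frac1{1+\sigma}]$. In both rows $\beta\langle u,(\tau-t)v\rangle\le1$, which proves (a).

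The scenario $u^\circ=(1+\sigma)v$ belongs to $U$ and gives $f_j(z_1,u^\circ)=-s(1+\sigma)$. If $\|\zeta_j\|\le\eta$, then $f_j(x,u^\circ)\ge s(1-\lambda_j)-O(\eta)$. This proves (b).

*Row 3.* Take $z=z_t$ with $t=(1+s)/2$. Then $f_j(z,u)=1-2s\langle u,v\rangle$. Since $\|\zeta_j-v/2\|\le\frac14+\eta$,
$$(1+s)f_j(x,u)-f_j(z,u)\ge s-4s\langle u,\zeta_j-v/2\rangle\ge-4s\eta .$$
Together with the lower bound on $f_j$, this proves (a).

For $u^\circ=2v$, we have $f_j(z_1,u^\circ)=(1-s)/(1+s)$. If $\|\zeta_j\|\le\eta$, then $f_j(x,u^\circ)\ge1+s(1-\lambda_j)-2\eta$. This proves (b).

*Row 4.* Take $z=z_1$, so that $f_j(z,u)=\langle u,\mathbf 1_{\Omega\setminus D}\rangle$. Pointwise, $1-\rho-\tau v\ge(1-\rho)\mathbf 1_{\Omega\setminus D}$. Hence
$$f_j(x,u)\ge(1-\rho)f_j(z,u)-K\eta .$$
As $1/(1-\rho)=1+s$, this proves (a).

Let $u^\circ$ equal $K$ on $D$ and $1$ elsewhere. Then $f_j(z,u^\circ)=1-\rho$. If $\|\zeta_j\|\le\eta$, then $f_j(x,u^\circ)\ge(1-\rho)K\rho-K\eta$. This proves (b). □

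### 5.4. Proofs of the lower bounds

**Proof of Theorem 2.2(b).** Suppose a polynomial algorithm has a guarantee $\Psi$ with $\Psi(s_0)<\Phi(s_0)$ for some $s_0>0$. Put $t_0=1$ for the front problem and $t_0=1/m$ for the Chebyshev problem.

We first choose a rational $s\in(0,s_0)$ such that $\Gamma(t_0)>\Psi(s_0)$. In rows 1 and 2, take $s$ close to $s_0$. In row 3, take $s$ just below $\min\{s_0,1\}$. In row 4, take any such $s$ and a large $K$. Then fix sufficiently small constants $\varepsilon$ and $\eta$.

Given $m$ formulas, run the algorithm on the instance of Section 5.3, with unit weights in the Chebyshev case. Suppose the tuple is $j$-unique. By Lemma 5.4(a) and the monotonicity of $\Psi$, some returned point has $Q_j(x)\le\Psi(s_0)$. By Lemma 5.4(b), this point satisfies
$$\|\zeta_j\|>\eta\qquad\text{or}\qquad\lambda_j>t_0.\tag{10}$$

Now define a procedure on arbitrary tuples. If a returned point has $\|\zeta_i\|>\eta$ for some $i$, report satisfiability. This is correct by Proposition 5.3(b). Otherwise name an index:

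- For the front problem, name any index. By (10), this case does not arise for a $j$-unique tuple.
- For the Chebyshev problem, name an index $i$ with $\lambda_i\le1/m$. By (10), $i\ne j$ for a $j$-unique tuple.

Lemma 5.2 gives NP = RP. □

**Proof of Theorem 2.3.** Use the instance of row 1 with $m=2$ and $s=1$. Let the formulas be $j$-unique, and let $i$ be the other index. The point $z$ with $\lambda_i=1$ and $\zeta_1=\zeta_2=0$ has $R^{\rm set}(z)\le R_i(z)=O(\eta)$.

Let $x$ satisfy $\|\zeta_j\|\le\eta$. In scenario $2v$, compare $x$ with the point that has $\lambda_i=1$, $\zeta_i=0$ and $\zeta_j=v$. Objective $i$ improves by at least $\lambda_j-O(\eta)$, and objective $j$ by at least $1-O(\eta)$. Hence $R^{\rm set}(x)\ge\lambda_j-O(\eta)$.

For $\varepsilon=1/4$ and small $\eta$, the output of a $C$-approximation must therefore satisfy $\|\zeta_j\|>\eta$ or $\lambda_j<1/2$. We report satisfiability as before, and otherwise name an index $k$ with $\lambda_k\ge1/2$. Lemma 5.2 applies. □

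## 6. Connection to existing approaches

### 6.1. Connection to Groetzner and Werner (2022) and Rivaz and Yaghoobi (2013)

The polytopal approximations of Groetzner and Werner reach any accuracy at a cost exponential in $d$. Theorem 2.2 identifies what remains possible in polynomial time when $d$ grows. Its lower bounds apply equally to polynomial implementations of the semi-infinite methods that they suggest.

Rivaz and Yaghoobi minimize $\max_iR_i$ for multiobjective linear programs with interval coefficients. Each $R_i$ maximizes over $u$ separately, so it makes no difference whether the objectives share one box or have independent boxes. Their model thus has approximation threshold exactly $3-1/m$, unless NP = RP.

### 6.2. Connection to Kasperski and Zieliński (2006, 2026) and Conde (2010, 2012)

The reflection argument for absolute regret comes from the midpoint and symmetry point results of these authors. The front factor $1+\sigma$ is a direct multiobjective version of it. The Chebyshev algorithm and the treatment of relative regret require the additional arguments of Section 3.

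Kasperski and Zieliński (2026) derive their lower bound from maximum cut. Step 3 of our construction follows the known idea of amplifying a gap for quadratic maximization by products, cf. Bellare and Rogaway (1995) and Brieden (2002). Exact thresholds also need Step 4, which controls the entire polytope when the formula is uniquely satisfiable.

### 6.3. Connection to Büsing, Goetzmann, Matuschke, and Stiller (2017)

These authors show that an approximate Pareto set yields a reference point solution with the same factor, obtained by picking the best member of the set. This requires evaluating the objectives. For robust regret with $m\ge2$, Theorem 2.2 shows that no polynomial algorithm can replace that step without loss, unless NP = RP. The factor increases by exactly $1-1/m$.

## 7. An illustrative example

We take $U=[-1,1]$ and ignore tolerances.

### 7.1. Absolute regret

Let $x=(\lambda,\tau)\in[0,1]^2$, $f_1=\lambda-2u\tau$ and $f_2=1-\lambda$. Then
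$$R(x)=\bigl(\lambda+2\max\{\tau,1-\tau\},\ 1-\lambda\bigr).$$
The non-dominated points are $(1+\lambda,1-\lambda)$, and $t^*=1$ for unit weights. The decisions with $\tau=0$ have regret $(2+\lambda,1-\lambda)$ and cover the front within the factor $2$.

With the anchors $(0,0)$ and $(1,0)$, step 1 of Section 4.2 may return these same two points. The output is then $(\frac12,0)$, with $R_1=\frac52=3-\frac12$. In this example an algorithm could see the coordinate $\tau$ and do better. The instances of Section 5 hide both this direction and the objective to which it belongs.

### 7.2. Relative regret

Let $X=[0,1]$ and $K>2$. Let $f$ be affine in each argument, with
$$f(0,-1)=1,\quad f(0,1)=K^2+K,\quad f(1,-1)=K,\quad f(1,1)=K^2 .$$
The central scenario selects $x=1$, for which $S(1)=K-1$, although $S(0)=1/K$. So the center of the ellipsoid gives no guarantee for relative regret. For $y=1$, however, (1) gives $\delta(0,u_y)=1/K-1/2<0$. The iteration of Lemma 3.2 therefore moves to $y=0$, which is an anchor.

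## 8. Conclusion and outlook

For linear programs with a fixed number of objectives, we have determined the polynomial-time approximability of ideal-point regret for the uncertainty classes in Table 1, assuming NP ≠ RP. One reference scenario per objective gives the optimal approximation of the front. Selecting a single Chebyshev compromise costs a further, exactly known amount. Boxes and ellipsoids have the same thresholds for absolute regret, but only ellipsoids admit a finite guarantee for relative regret.

Our lower bounds use general polytopes $X$, so they do not settle the thresholds for particular combinatorial problems such as shortest paths. The exact thresholds for non-polyhedral ordering cones also remain open. Finally, it would be interesting to know which uncertainty sets besides ellipsoids admit dimension-free guarantees for relative regret.
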